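# One Model Cannot Serve Every Sampling Budget: Tight Worst-Case Pass@k Limits for Weight Ensembling and Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Dang et al. (2025) found that averaging an early and a late finetuning checkpoint (WiSE-FT) gives one model with both high Pass@1 and high Pass@K. We ask how far this can be pushed when each problem has one correct answer, the learner knows its exact posterior, and attempts are i.i.d. The *price* of a method is the worst-case factor by which its best model falls behind the optimal Pass@k at some budget $k\le K$. We prove that the price of arbitrary models is $(1+o(1))\log K/\log\log K$. Temperature scaling of the answer posterior with a tuned rank cutoff has price $\Theta(K^{3-2\sqrt2})$, even when only Pass@1 and Pass@K count. In a tabular softmax model of finetuning that collapses onto one guess, tuned WiSE-FT followed by such decoding attains these two metrics within a constant factor. Over all budgets, however, its price is $\Theta(K^{(2-\sqrt2)/4})$, and averaging more checkpoints of the run does not change the exponent.

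## 1 Introduction

A reasoning model is trained once and then used at many sampling budgets. One user reads a single answer, while another runs a verifier on thousands. They prefer different models, because supervised finetuning (SFT) raises Pass@1 while eroding the diversity that Pass@K needs (Cobbe et al., 2021; Chen et al., 2025).

Dang et al. (2025) showed empirically that this conflict can be softened. Interpolating two checkpoints retains the Pass@1 of the later one and nearly recovers the Pass@K of the earlier one. Raising the temperature does not do this, and they suspect that the tradeoff is inherent in diverse decoding. Their findings suggest going further, with more checkpoints, better coefficients and better decoders. This leads to our question:

> *How close can one model come to the best possible Pass@k at every budget $k\le K$ at once?*

We give tight worst-case answers. To separate the conflict between budgets from errors in learning, we give every method the exact posterior of the unique correct answer. Attempts are i.i.d., and decoding acts on the distribution of answers. The price of a method is the factor it loses against a model designed for the budget at hand.

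| Method | Price on $k\in\{1,K\}$ | Price on all $k\le K$ |
|---|---|---|
| Temperature and rank cutoff applied to the posterior | $\Theta(K^{3-2\sqrt2})$ | $\Theta(K^{3-2\sqrt2})$ |
| Averaging checkpoints of one collapsing tabular SFT run, then decoding | below $3.2$ | $\Theta(K^{(2-\sqrt2)/4})$ |
| Any model | $2-o(1)$ | $(1+o(1))\frac{\log K}{\log\log K}$ |

- **A Limit for Every Model** No training or merging procedure guarantees a constant fraction of the optimal Pass@k at all budgets. With only two budgets, the unavoidable additive loss tends to about 18 percentage points (§4).
- **An Inherent Tradeoff in Decoding** A perfectly calibrated model with the best temperature and cutoff can lose a polynomial factor in Pass@1 or in Pass@K. This is a sharp worst-case form of the suspicion of Dang et al. (§5).
- **The Reach of Weight Ensembling** In our tabular model, WiSE-FT repairs the two ends of the Pass@k curve, but on some problems it must then fail in the middle. Averaging about $\log K/\log\log K$ runs with different targets reaches the general limit up to a constant (§6).

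## 2 Related Works

**Pass@1 versus Pass@K:** The closest works are Dang et al. (2025) and Chen et al. (2025). The former bound the Pass@K of a given model by the bias and variance of its error. The latter use the same ranked-answer formulation as we do. They bound the confidence of the optimal policy at each budget, and observe empirically that no training budget is best for all test budgets. Barakat et al. (2026) study conflict between the Pass@1 and Pass@k gradients. These works show that the objectives disagree. We determine how much the best compromise must lose, for which we know of no earlier tight bound.

**Limits of decoding:** The best temperature tends to rise with the budget (Chen et al., 2021), and Jeong (2026) gives sufficient conditions for this. Papagiannis et al. (2026) show that tempering solves an entropy-constrained problem when correctness is affine in log-probability, which is a different notion of calibration from ours. Banayeeanzade et al. (2026) prove that cutoff rules lose diversity when valid and invalid tokens are misordered. Our lower bound holds with exact probabilities and a one-token answer.

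**Ensembles and mixtures:** WiSE-FT and model soups are due to Wortsman et al. (2022a,b). Zheng et al. (2026) trace an empirical frontier between Pass@1 and Pass@k by interpolation. Spreading attempts over temperatures or checkpoints is also established (Zhang et al., 2024; Li et al., 2025; Orly et al., 2026). We add a guarantee for one mixture at all budgets, and a matching lower bound.

**Search theory:** At a fixed budget our objective is a classical search problem (Koopman, 1957; see Fraigniaud et al., 2019, for uncoordinated searchers). Hedging over a geometric grid of scales is a standard idea, familiar from universal restarts (Luby et al., 1993). Logarithmic losses also arise in simultaneous concave optimization (Goel and Meyerson, 2006). We use such a grid in Theorem 1(b).

## 3 Preliminaries and Setup

### 3.1 Pass@k and the Price of a Method

A *problem* is a probability vector $q_1\ge\dots\ge q_N>0$ of any finite length. Here $q_i$ is the probability that candidate $i$ is the correct answer, given everything available to the learner. A *model* is a distribution $p$ on $[N]$. Its expected Pass@k is

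$$P_k(p)=\sum_i q_i f_k(p_i),\qquad f_k(\rho)=1-(1-\rho)^k .$$

Write $\mathrm{OPT}_k=\max_pP_k(p)$. Let $Q_k$ be the posterior mass of the first $\min(k,N)$ answers, and let $u_k$ be uniform on them. Thus $Q_k$ is the value of the oracle top-$k$ list considered by Dang et al. Lemma D.1 gives

$$(1-1/e)\,Q_k\le P_k(u_k)\le \mathrm{OPT}_k\le Q_k. \tag{1}$$

A *method* $\mathcal M$ assigns to each problem a set $\mathcal M(q)$ of available models. Its *price* on a set $B$ of budgets is

$$\sup_q\ \inf_{p\in\mathcal M(q)}\ \max_{k\in B}\ \frac{\mathrm{OPT}_k}{P_k(p)} .$$

All hyperparameters may therefore depend on $q$ and $B$. Throughout, $K\ge2$, logarithms are natural, and $e_i$ is the point mass on answer $i$.

To turn $q$ into a test distribution, draw each prompt's answer from $q$, independently of the prompt and the training data. Any pipeline then produces a possibly random $p$ that is independent of the answer. By concavity, its expected Pass@k is at most $P_k(\mathbb E p)$. Lower bounds for arbitrary models thus apply to every architecture and training procedure.

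### 3.2 Decoding

To *decode* logits $\theta$ with inverse temperature $\beta\ge0$ and cutoff $n$, keep the $n$ largest logits and sample among them in proportion to $e^{\beta\theta_i}$. Ties go to smaller indices. This covers temperature scaling combined with top-k, nucleus or min-p sampling. Decoding the calibrated logits $\log q$ gives the *decoder*

$$d_{\beta,n}(i)\propto q_i^\beta\,\mathbf 1[i\le n].$$

### 3.3 Weight-Space Ensembling

We use the tabular softmax parameterization that Dang et al. use for their bandit analysis. To model diversity collapse, we start from the calibrated model and run cross-entropy gradient flow toward one guess $y$:

$$\theta(0)=\log q,\qquad \dot\theta=e_y-\mathrm{softmax}(\theta). \tag{2}$$

The method may choose $y$. For $y=1$, the run leads from the exact posterior to the optimal Pass@1 model. A *weight ensemble* is any finite convex combination of checkpoints $\theta(t)$. WiSE-FT is the special case $\delta\theta(0)+(1-\delta)\theta(t)$.

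## 4 The Price of Any Single Model

We first place no restriction on the model. On suitable problems, the fractions of optimal performance that it keeps at well-separated budgets sum to little more than one.

**Theorem 1 (Arbitrary Models).**

*(a) Let $m\ge2$ and $g\ge4$ be integers, and let budgets $k_1<\dots<k_m$ satisfy $k_{j+1}\ge g^3m\,k_j$. There is a problem on which every model satisfies*

$$\sum_{j=1}^m\frac{P_{k_j}(p)}{\mathrm{OPT}_{k_j}}\le\frac1{1-3/g}.$$

*(b) Take any test distribution and any family of models in which each budget has a best member. For every $m\ge1$, some output mixture of at most $m$ members is within a factor $\max\{m+2,\,2\lceil K^{1/m}\rceil\}$ of the family's best Pass@k, for all $k\le K$ at once.*

*(c) The price of arbitrary models is $2-o(1)$ on $\{1,K\}$ and $(1+o(1))\log K/\log\log K$ on $[K]$.*

An output mixture picks a member afresh for each attempt. Part (b) needs neither calibration nor a unique correct answer, so it applies to the checkpoints of a real run.

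The problems in part (a) have small Pass@1. The conflict also appears at ordinary accuracies, as an additive loss.

**Proposition 2 (Additive Loss).** *Let $\varphi(w)=(1-w)\,w^{w/(1-w)}$. Then*

$$\lim_{K\to\infty}\ \sup_q\ \min_p\ \max_{k\in\{1,K\}}\big(\mathrm{OPT}_k-P_k(p)\big)=\varepsilon^*:=\max_{0<w<1}\frac{w\,\varphi(w)}{w+\varphi(w)}\approx0.180 .$$

The extremal problem has an optimal Pass@1 of about 48%. Both results are proved in Appendix A.

## 5 The Price of Diverse Decoding

An even mixture serves two budgets at a price of at most 2. Decoding cannot imitate this mixture.

**Theorem 3 (Decoding the Exact Posterior).** *Let $\gamma=3-2\sqrt2\approx0.172$.*

*(a) For every problem, some decoder has $P_k\ge Q_k/(200K^{\gamma})$ for all $k\le K$.*

*(b) For every $m\ge1$, there is a problem on which every output mixture of $m$ decoders loses a factor of at least $K^{\gamma/m}/13$ against $\mathrm{OPT}_k$ at some $k\le K$. For $m=1$ this happens at $k=1$ or $k=K$.*

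*In particular, the price of decoding is $\Theta(K^{\gamma})$ both on $\{1,K\}$ and on $[K]$.*

For $m=1$ the hard problem has three tiers. One leading answer determines the optimal Pass@1, and a tail of $K$ unlikely answers determines the optimal Pass@K. Between them lie decoys that are poor for both. At low temperature the decoys crowd out the tail, and at high temperature they crowd out the leader. A cutoff cannot remove them without also removing the tail.

The upper bound explains the exponent. Suppose a loss of order $C$ is allowed and a typical sample of the decoder has probability $\rho$. For $\beta>1$, it serves the budgets with

$$C^{-(\beta+1)}\le k\rho\le C^{(\beta+1)/(\beta-1)}.$$

This window is narrowest at $\beta=1+\sqrt2$, where its endpoints differ by the factor $C^{3+2\sqrt2}$. The proof is in Appendix B.

## 6 The Price of Weight Ensembling

### 6.1 Checkpoints of One Run

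Interpolating toward a collapsed checkpoint lifts the leading answer above the decoys without a change of temperature. This removes the obstruction of §5 at $k=1$, but the obstruction returns at a larger budget.

**Theorem 4 (WiSE-FT and Its Extensions).** *Consider the tabular run (2), and let $C=K^{(2-\sqrt2)/4}\approx K^{0.146}$.*

*(a) WiSE-FT followed by decoding, with $y,\delta,t,\beta,n$ tuned, has price at most $2e/(e-1)$ on $\{1,K\}$ and at most $400\,C$ on $[K]$.*

*(b) There is a problem on which, for every guess $y$, every decoded weight ensemble of any number of checkpoints loses a factor of at least $C/48$ against $\mathrm{OPT}_k$ at $k=\lceil C\rceil$ or at $k=K$.*

In this model, two checkpoints already achieve the best worst-case order. On the problem in (b), any ensemble that keeps a constant fraction of the optimal Pass@K is polynomially suboptimal at an intermediate budget. Reporting only Pass@1 and Pass@K would not reveal this.

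### 6.2 Soups of Different Runs

The lower bound in Theorem 4 uses the fact that all checkpoints collapse toward the same guess. Suppose instead that we train $m$ tabular runs from zero logits, where run $j$ follows cross-entropy gradient flow toward $u_{n_j}$. We then average their weights and decode. The list lengths $n_j$, the training times and the decoding are tuned.

**Corollary 5 (Soups).** *The price of this method on $[K]$ lies between*

$$\tfrac1{13}K^{\gamma/(m+1)}\qquad\text{and}\qquad\tfrac e{e-1}\max\{m+2,\,2\lceil K^{1/m}\rceil\}.$$

Hence $O(\log K/\log\log K)$ such runs reach the limit of Theorem 1 up to a constant factor. The same order is necessary for any polylogarithmic price. Both results are proved in Appendix C.

## 7 Discussion

Our results support the contrast that Dang et al. draw between WiSE-FT and decoding, and they bound how much either can be improved. Serving two budgets costs a constant factor, while serving all of them costs an unbounded factor for every model. The barrier comes from drawing attempts i.i.d., since listing answers in posterior order attains $Q_k$ for every $k$.

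The results have three limitations. First, they concern the worst case, and the polynomial lower bounds are informative only for very large $K$. Second, one-token answers over a large vocabulary are a special case of autoregressive generation. The lower bounds therefore extend to token-level decoding, but the upper bounds in §5 and §6 need not. Third, run (2) is an idealization of collapse, and we do not claim that it separates WiSE-FT from early stopping tuned jointly with decoding.

## Appendix A: Arbitrary Models

### A.1 Proof of Theorem 1

**(a)** Take blocks $A_1,\dots,A_m$. Block $A_j$ has $gk_j$ answers, each of probability $w_j=cg^{-j}$, where $c$ normalizes. Then $q(A_j)\ge g^2m\,q(A_{j-1})$. The uniform model on $A_j$ shows that

$$\mathrm{OPT}_{k_j}\ge gk_jw_j(1-e^{-1/g})\ge k_jw_j\Big(1-\frac1{2g}\Big).$$

For any $p$, bound $f_{k_j}(p_i)$ by $1$ on the blocks before $A_j$ and by $k_jp_i$ on the rest. This gives

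$$\frac{P_{k_j}(p)}{k_jw_j}\le\frac g{g^2m-1}+\sum_{l\ge j}g^{j-l}\,p(A_l).$$

Summed over $j$, the right side is at most $\frac1{g-1}+\frac g{g-1}=\frac{g+1}{g-1}$. The claim follows from $\frac{g-1}{g+1}\big(1-\frac1{2g}\big)\ge1-\frac3g$.

**(b)** Let $V_k$ be the family's best Pass@k. Put $r=\lceil K^{1/m}\rceil\ge2$ and $M=\max\{m+2,2r\}$. For $j=0,\dots,m-1$, let $n_j=r^j$ and $c_j=1+1/n_j$. Choose a best member for budget $n_j$, and let $\rho_j$ be its success probability on the random test problem. Since $\sum_jc_j\le m+2\le M$, we can mix these members with weights at least $c_j/M$.

Fix $k\le K$ and choose $j$ with $n_j\le k\le rn_j$. Then $\lambda=kc_j/(Mn_j)\le1$. By Lemma D.1(i), concavity and Lemma D.1(ii),

$$f_k(\rho_{\rm mix})\ge1-e^{-\lambda n_j\rho_j}\ge\lambda\,(1-e^{-n_j\rho_j})\ge\frac k{Mn_j}f_{n_j}(\rho_j).$$

Taking expectations, the mixture has Pass@k at least $kV_{n_j}/(Mn_j)$. This is at least $V_k/M$ by Lemma D.1(iii).

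**(c)** On $\{1,K\}$, the even mixture of the two optimal models has price at most 2, because $P_k$ is concave and nonnegative. Part (a) with $m=2$ and $g=\lfloor(K/2)^{1/3}\rfloor$ gives the lower bound.

On $[K]$, for large $K$, apply (a) with

$$g=\lceil\log\log K\rceil,\qquad m=\Big\lfloor\frac{\log K}{\log(g^3\log K)}\Big\rfloor,\qquad k_j=(g^3m)^{j-1}.$$

Since $m\le\log K$, all these budgets are at most $K$. The price is therefore at least $m(1-3/g)=(1-o(1))\log K/\log\log K$.

For the upper bound, apply (b) to the family of all models, using the least $m$ with $(m/2)^m\ge K$. The price is at most $m+2=(1+o(1))\log K/\log\log K$. ∎

### A.2 Proof of Proposition 2

Differentiation shows that $\varphi(w)=\max_{x\ge0}(e^{-wx}-e^{-x})$. It extends continuously to $\varphi(0)=1$ and $\varphi(1)=0$.

*Upper bound.* Let $p^*$ be optimal for budget $K$, and put $p=(1-w)e_1+wp^*$. The loss at budget 1 is at most $wq_1$. At budget $K$, answer 1 causes no loss, since $p_1\ge p_1^*$. For $i\ge2$, Lemma D.1(i,ii) gives

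$$f_K(p_i^*)-f_K(wp_i^*)\le\varphi(w)+1/K.$$

The loss at $K$ is thus at most $(1-q_1)\varphi(w)+1/K$. By continuity we can choose $w$ with $wq_1=(1-q_1)\varphi(w)$. This common value is $w\varphi(w)/(w+\varphi(w))\le\varepsilon^*$.

*Lower bound.* Let $w^*$ attain $\varepsilon^*$, and let $x^*$ attain $\varphi(w^*)$. Put $z=\varphi(w^*)/(w^*+\varphi(w^*))$. Take $q_1=z$, and split the remaining mass evenly among $n=\lceil K/x^*\rceil$ answers. The model with mass $K^{-1/2}$ on answer 1 and the rest spread evenly shows that

$$\mathrm{OPT}_K\ge z+(1-z)(1-e^{-x^*})-o(1).$$

Let $p$ be any model and put $w=1-p_1$. If $w\ge w^*$, its loss at budget 1 is at least $zw^*-1/n=\varepsilon^*-o(1)$. Otherwise, Jensen's inequality gives

$$P_K(p)\le z+(1-z)f_K(w^*/n)=z+(1-z)(1-e^{-w^*x^*})+o(1).$$

The loss at $K$ is then at least $(1-z)\varphi(w^*)-o(1)=\varepsilon^*-o(1)$. ∎

## Appendix B: Decoding

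### B.1 Notations and Setup

Let $s=1+\sqrt2$, so that $s^2=2s+1=1/\gamma$. For $C\ge2$, $h\ge1$ and $m\ge1$, the problem $H(C,h,m)$ has *targets* $T_0,\dots,T_m$ and *decoys* $D_0,\dots,D_{m-1}$:

| Block | Number of answers | Probability of each, before normalization |
|---|---|---|
| $T_j$ | $k_j=\lceil hC^{js^2}\rceil$ | $C^{-js}$ |
| $D_j$ | $\lceil hC^{js^2+s+1}\rceil$ | $C^{-js-1}$ |

In order of decreasing probability, the blocks are $T_0,D_0,T_1,\dots,D_{m-1},T_m$. Each ceiling enlarges its block by a factor of at most 2.

### B.2 Proof of Theorem 3

Part (a) is Lemma B.3 below with $h=1$ and $C=K^\gamma$.

For (b), let $C=K^{\gamma/m}$. The claim is trivial if $C<2$. Otherwise take $H(C,1,m)$, for which $k_0=1$ and $k_m=K$. We first show that a decoder gives mass above $2/C$ to at most one target.

- Suppose $\beta\ge s$. If the decoder keeps any of $T_j$ with $j\ge1$, it keeps all of $D_{j-1}$. By Lemma B.2, $T_j$ has mass at most $2/C$.
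- Suppose $\beta\le s$. If $T_j$ precedes the last target that the decoder touches, then all of $D_j$ is kept. By Lemma B.2, $T_j$ has mass at most $2/C$.

There are $m$ decoders and $m+1$ targets, so the mixture $p$ has $p(T_j)\le2/C$ for some $j$. Lemma B.1 then gives

$$\frac{\mathrm{OPT}_{k_j}}{P_{k_j}(p)}\ge\frac{(1-1/e)\,C}8\ge\frac C{13}.\qquad∎$$

**Lemma B.1 (Each Budget Needs Its Own Target).** *On $H(C,h,m)$, we have $\mathrm{OPT}_{k_j}\ge(1-1/e)\,q(T_j)$, and every model satisfies*

$$P_{k_j}(p)\le q(T_j)\big(p(T_j)+6/C\big).$$

*If $h=C$, then also $P_{k_j}(p)\le q(T_j)\big(p(T_j\setminus\{y\})+7/C\big)$ for every answer $y$.*

*Proof.* The uniform model on $T_j$ gives the bound on $\mathrm{OPT}_{k_j}$.

Before normalization, and up to the ceilings, $T_j$ has mass $hC^{j(s+1)}$ and $D_j$ has mass $hC^{j(s+1)+s}$. The blocks before $T_j$ therefore have total mass at most

$$\frac{4hC^{j(s+1)-1}}{1-C^{-s-1}}\le\frac5C\,hC^{j(s+1)}.$$

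They contribute at most $5q(T_j)/C$ to $P_{k_j}(p)$. For the other answers use $f_{k_j}(p_i)\le k_jp_i$. The block $T_j$ contributes at most $q(T_j)p(T_j)$. Every later answer has probability at most $q(T_j)/(Ck_j)$, so together they contribute at most $q(T_j)/C$.

If $h=C$, we may bound the contribution of $y$ separately by $q_y\le q_1\le q(T_j)/C$. ∎

**Lemma B.2 (Decoys Dominate at Every Temperature).** *On $H(C,h,m)$, let $W(A)=\sum_{i\in A}q_i^\beta$. If $\beta\le s$, then $W(D_j)\ge\frac C2W(T_j)$ for $j<m$. If $\beta\ge s$, then $W(D_{j-1})\ge\frac C2W(T_j)$ for $j\ge1$.*

*Proof.* The table gives

$$\frac{W(D_j)}{W(T_j)}\ge\tfrac12C^{\,s+1-\beta},\qquad\frac{W(D_{j-1})}{W(T_j)}\ge\tfrac12C^{\,\beta(s-1)-s}.$$

Both exponents equal 1 at $\beta=s$. The first decreases in $\beta$ and the second increases. ∎

**Lemma B.3 (One Decoder Serves a Window of Budgets).** *Let $C>1$ and $1\le h\le C$, and suppose that $K=hC^{s^2}$ is an integer. For every problem, there is a decoder $p=d_{\beta,n}$ with $\beta\ge1$ such that $P_k(p)\ge Q_k/(200C)$ for all integers $k\in[h,K]$.*

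*Proof.* Pad $q$ with zeros so that $N\ge K$. This does not affect decoders with $\beta\ge1$. Let $n_0=\lceil K/h\rceil$, so that $n_0\le K$ and $n_0\le2C^{s^2}$.

**Step 1: choose the temperature.** For $\beta\ge1$ and $i\le K$, define

$$v_i=\frac{q_i^\beta}{\sum_{l\le n_0}q_l^\beta},\qquad\lambda=\frac{C^{-(\beta+1)}}h,$$

$$S^+=\{i\le n_0:v_i\ge\lambda\},\qquad S^-=\{i\le n_0:v_i\le\lambda\}.$$

The masses $v(S^\pm)$ are upper semicontinuous in $\beta$ and sum to at least 1. Hence the sets $I^\pm=\{\beta\ge1:v(S^\pm)\ge\frac12\}$ are closed and cover $[1,\infty)$. Since $v(S^+)\ge1-n_0\lambda$, all large $\beta$ lie in $I^+$.

If $1\in I^+$, take $\beta=1$. Otherwise both sets are nonempty, and by connectedness we can take $\beta\in I^+\cap I^-$. In either case $v(S^+)\ge\frac12$, and $v(S^-)\ge\frac12$ if $\beta>1$.

**Step 2: choose the cutoff.** Let $n$ be the least index in $(n_0,K]$ with $\sum_{n_0<i\le n}v_i\ge1$. If there is none, let $n=K$. We have $v_i\le1/n_0$ for $i\ge n_0$, so $\sum_{i\le n}v_i\le3$. Thus $p_i\ge v_i/3$ for $i\le n$.

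Fix $k\in[h,K]$ and put $x_i=kv_i$. By Lemma D.1(i),

$$P_k(p)\ge\frac{1-1/e}3\,F,\qquad F:=\sum_{i\le n}q_i\min(1,x_i). \tag{3}$$

**Step 3: bound $Q_k$.** Let $\alpha=1/\beta$, and write $q_i=cv_i^\alpha$ with $c$ independent of $i$. Put $U=ck^{1-\alpha}C^{-\alpha}$. If $x_i\ge1/C$, then $q_i\le Cq_i\min(1,x_i)$. If $x_i<1/C$, then $q_i\le U/k$. Hence $Q_{\min(k,n)}\le CF+U$.

If $k>n$, then $n<K$, so the indices in $(n_0,n]$ have $v$-mass at least 1. Each of them has $\min(1,x_i)\ge n_0v_i$. Therefore

$$F\ge n_0q_n\ge kq_n/C\ge(Q_k-Q_n)/C.$$

In both cases,

$$Q_k\le2CF+U. \tag{4}$$

**Step 4: bound $U$.** Let $b=\beta+1$ and $a=(\beta+1)/(\beta-1)$, with $a=\infty$ if $\beta=1$. For $\beta>1$, the AM–GM inequality gives

$$a+b=3+(\beta-1)+\frac2{\beta-1}\ge3+2\sqrt2=s^2. \tag{5}$$

Call $i\le n_0$ *useful* if $C^{-b}/8\le x_i\le C^a$. We have $b\alpha=1+\alpha$, and $a(1-\alpha)=1+\alpha$ when $\beta>1$. A useful index therefore contributes to $F$ the amount

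$$ck^{1-\alpha}\,v_i\min(x_i^{\alpha-1},x_i^\alpha)\ge ck^{1-\alpha}\,v_i\,\frac{C^{-1-\alpha}}8=\frac{v_iU}{8C}.$$

We claim that the useful indices have $v$-mass at least $\frac14$.

- If $k\le C^a$, every $i\in S^+$ is useful, because $C^{-b}=h\lambda\le x_i\le k$.
- If $k>C^a$, then $\beta>1$. The indices $i\in S^-$ with $v_i\ge1/(4n_0)$ have mass at least $\frac14$. By (5), they satisfy $x_i\le K\lambda=C^{s^2-b}\le C^a$ and $x_i\ge C^{a-s^2}/8\ge C^{-b}/8$.

So $U\le32CF$, and (4) gives $Q_k\le34CF$. The lemma follows from (3), since $102/(1-1/e)<200$. ∎

## Appendix C: Weight Ensembling

### C.1 The Checkpoints

Let $Z(t)=\sum_ie^{\theta_i(t)}$ and $\tau(t)=\int_0^tZ(t')^{-1}dt'$. For $i\ne y$, equation (2) says that $\frac d{dt}e^{-\theta_i}=1/Z$. The sum of the logits is conserved. Hence

$$\theta_i=\log q_i-\log(1+\tau q_i)\quad(i\ne y),\qquad\theta_y=\log q_y+\sum_{i\ne y}\log(1+\tau q_i). \tag{6}$$

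Moreover $\tau\to\infty$. Otherwise $Z$ would be bounded by (6), and the integral defining $\tau$ would diverge.

### C.2 Proof of Theorem 4

**(a)** Take $y=1$ and fix $c\ge0$. Let $t\to\infty$ with $1-\delta=c/\log\tau(t)$. By (6), the interpolated logits keep the order of $q$ and converge to $\log q-c\mathbf 1+cNe_1$.

For $\beta>0$, the decoded model therefore converges to $d_{\beta,n}$ with the weight of answer 1 multiplied by $e^{\beta cN}$. For a suitable $c$, this limit is

$$p=\tfrac12e_1+\tfrac12d_{\beta,n}.$$

Each $P_k$ is continuous and the price takes an infimum over models, so it suffices to bound the loss of such limits. By concavity, $P_k(p)\ge\frac12\max\{q_1,P_k(d_{\beta,n})\}$.

On $\{1,K\}$, take $n=\min(K,N)$ and let $\beta\to0$, so that $d_{\beta,n}\to u_K$. Since $\mathrm{OPT}_1=q_1$, equation (1) bounds the price by $2e/(e-1)$.

On $[K]$, note that $K=C^{1+s^2}$, and take the decoder of Lemma B.3 with $h=C$. For $k\ge C$ we get $P_k(p)\ge Q_k/(400C)$. For $k<C$ we get $P_k(p)\ge q_1/2\ge Q_k/(2C)$.

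**(b)** The claim is trivial if $C<48$. Otherwise take $H(C,C,1)$, for which $k_0=\lceil C\rceil$ and $k_1=K$. Let $p$ be the result of decoding a weight ensemble $\bar\theta$ at inverse temperature $\beta$. A prime on a block means that $y$ has been removed from it.

It suffices to show that $p(T_j')\le8/C$ for some $j\in\{0,1\}$. Lemma B.1 then gives a loss factor of at least $(1-1/e)C/15\ge C/48$ at budget $k_j$.

By (6), there are numbers $\Delta_i\ge0$, constant on each primed block, such that

$$\beta\bar\theta_i=\beta\log q_i-\Delta_i\quad(i\ne y),\qquad\beta\bar\theta_y=\beta\log q_y+R,\qquad R=\sum_{i\ne y}\Delta_i .$$

For $i\ne y$, each checkpoint logit $-\log(1/q_i+\tau)$ is strictly increasing in $q_i$. So $\bar\theta$ strictly decreases from $T_0'$ to $D_0'$ to $T_1'$.

If $p(T_1')\le1/C$, we are done. Otherwise some $l\in T_1'$ has $p_l\ge1/(CK)$, and the cutoff keeps all of $T_0'$ and $D_0'$. If $R>0$, then $\bar\theta_y>\bar\theta_l$, because $q_y\ge q_l$. In that case $y$ is kept too, and

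$$e^R\le p_y/p_l\le CK\le C^8.$$

So $R\le8\log C$ in all cases. Each primed block has at least $C-1$ answers, and $C\ge48$. Hence, for every $i\ne y$,

$$\Delta_i\le\frac{8\log C}{C-1}\le\log2 .$$

Under the weights $e^{\beta\bar\theta_i}$, the block $D_0'$ therefore has total weight at least $W(D_0)/4$, while $T_j'$ has total weight at most $W(T_j)$. Lemma B.2 now gives $p(T_0')\le8/C$ if $\beta\le s$, and $p(T_1')\le8/C$ if $\beta\ge s$. ∎

### C.3 Proof of Corollary 5

Consider the flow $\dot\theta=u_n-\mathrm{softmax}(\theta)$ started at zero. If $n\ge N$, it does not move. If $n<N$, then by symmetry its logits equal $\Lambda(t)\mathbf 1[i\le n]$ up to a common shift. The derivative $\dot\Lambda$ is $\frac1n+\frac1{N-n}$ times the probability outside $[n]$. So $\Lambda$ increases continuously from 0 to $\infty$.

The averaged logits are thus, up to a shift, $\sum_{j=1}^m\Lambda_j\mathbf 1[i\le n_j]$ with arbitrary $\Lambda_j\ge0$. Their softmaxes are exactly the positive nonincreasing distributions that drop only after positions $n_1,\dots,n_m$. The closure of this set contains every mixture of $u_{n_1},\dots,u_{n_m}$. Theorem 1(b) for the family $\{u_n\}_{n\le N}$, together with (1), gives the upper bound.

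Conversely, a decoded soup is nonincreasing and takes at most $m+1$ positive values. It is therefore a mixture of at most $m+1$ decoders of the form $d_{0,n}=u_n$. Theorem 3(b) gives the lower bound. ∎

## Appendix D: Technical Lemma

**Lemma D.1.** *For $\rho\in[0,1]$ and integers $k\ge1$:*

*(i) $(1-1/e)\min(1,k\rho)\le1-e^{-k\rho}\le f_k(\rho)\le\min(1,k\rho)$.*

*(ii) $f_k(\rho)\le(1+1/k)(1-e^{-k\rho})$.*

*(iii) $f_k(\rho)/k$ is nonincreasing in $k$.*

*(iv) Equation (1) holds.*

*Proof.* The three inequalities in (i) follow from concavity and monotonicity of $1-e^{-x}$, from $1-\rho\le e^{-\rho}$, and from the union bound.

For (ii), put $x=k\rho$. Since $(1-\rho)e^\rho\ge1-\rho^2$, we have

$$(1-\rho)^k\ge e^{-x}(1-\rho^2)^k\ge e^{-x}(1-x^2/k).$$

Now use $x^2\le x+x^2/2+x^3/6\le e^x-1$.

For (iii), $f_k(\rho)/k$ is the average of the first $k$ terms of the nonincreasing sequence $\rho(1-\rho)^l$, $l\ge0$.

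For (iv), the lower bound on $P_k(u_k)$ follows from (i). For any model $p$, the numbers $f_k(p_i)$ lie in $[0,1]$ and sum to at most $k$, so $P_k(p)\le Q_k$. ∎
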